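\documentclass[aps,onecolumn,nofootinbib,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,dsfont,hyperref}

\renewcommand{\v}[1]{\boldsymbol{#1}}
\newcommand{\1}{\widehat{\mathds{1}}}
\newcommand{\W}{\widehat{W}}
\newcommand{\V}{\widehat{V}}
\newcommand{\Q}{\widehat{Q}}
\renewcommand{\P}{\widehat{P}}
\renewcommand{\AA}{\widehat{A}}
\newcommand{\BB}{\widehat{\v{b}}}
\newcommand{\CC}{\widehat{\v{c}}}
\newcommand{\DD}{\widehat{d}}
\newcommand{\HH}{\widehat{H}}
\newcommand{\OO}{\widehat{O}}
\newcommand{\FF}{\widehat{F}}
\newcommand{\GG}{\widehat{\Gamma}}
\newcommand{\x}{\widehat{\v{x}}}
\newcommand{\y}{\widehat{\v{y}}}
\newcommand{\z}{\widehat{\v{z}}}
\newcommand{\e}{\widehat{\v{e}}}
\newcommand{\w}{\widehat{\v{w}}}
\newcommand{\IP}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

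\newtheorem{prop}{Proposition}
\newtheorem{lemma}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[prop]{Definition}
\theoremstyle{remark}
\newtheorem{eg}[prop]{Example}

\begin{document}

\title{Local Matrix Product Operators: Canonical Form \& Compression by Gram--Schmidt}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Parker, Cao and Zaletel showed that a matrix product operator (MPO) built from
local terms can be put in canonical form, even on an infinite chain, and then
compressed almost optimally. We give a short proof. The canonical form comes from
one application of Gram--Schmidt to the operators that the MPO generates on a
half-infinite chain. This replaces the spectral analysis of the transfer matrix,
the convergence theory of QR iteration, and the separate treatment of singular
fixed points. Near-optimality follows because the ``almost-Schmidt values'' of an
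operator are the ordinary Schmidt values of its connected part. The construction
also gives a QR sweep that converges for every first degree MPO, and an error
bound for truncating all bonds at once.
\end{abstract}
\maketitle

\section{Introduction}

The cost of the density matrix renormalization group grows with the bond dimension
of the MPO that encodes the Hamiltonian~\cite{Schollwock}, so it pays to compress
that MPO. Across any bond, a Hamiltonian splits as
\begin{equation}
\HH=\HH_L\otimes\1+\1\otimes\HH_R+\sum_{a=1}^{\chi}\widehat{x}_a\otimes\widehat{y}_a .
\label{eq:split}
\end{equation}
The first two terms grow with the chain, and one would like to keep them while
shortening the last sum~\cite{Chan}. Parker, Cao and Zaletel (PCZ)~\cite{PCZ} gave
a compression scheme of this kind for finite MPOs and for a class of infinite MPOs
(iMPOs) that they call first degree. It was extended to larger unit cells, with
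further error estimates, in Ref.~\cite{Soejima}.

Their main theorem, that the scheme works and is nearly optimal, is stated in three
pieces in Secs.~IV and VI--VIII of Ref.~\cite{PCZ}.
\begin{enumerate}
\item[(I)] Every finite MPO and every first degree iMPO has left and right canonical
forms (Props.~\ref{prop:finite} and~\ref{prop:infinite} below).
\item[(II)] These forms combine into an almost-Schmidt decomposition, which survives
the thermodynamic limit (Prop.~\ref{prop:mixed}).
\item[(III)] Truncating that decomposition at a bond is within two Schmidt values
of optimal (Prop.~\ref{prop:error}).
\end{enumerate}
For iMPOs, their proof of (I) uses three auxiliary propositions and six lemmas. It
finds the dominant eigenvector of a transfer matrix, proves that QR iteration
converges if this eigenvector is an invertible matrix, and reduces the singular
case to the invertible one. Their proof of (III) analyzes the secular equations of
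two successive rank-one perturbations.

We prove (I)--(III) with no additional hypotheses. The idea is to orthonormalize the
operators $\widehat{x}_a$ themselves and to read off the new MPO afterwards. Adding
a site to a half-infinite chain does not change it, so one orthonormalization serves
every bond. Apart from Gram--Schmidt and a geometric series, we use only the singular
value decomposition (SVD) and its best-approximation property. No result of
Ref.~\cite{PCZ} is assumed. The method has precedents for matrix product states
(MPS)~\cite{FNW,Vidal} and in realization theory~\cite{BBF,BPP}.

Sections~\ref{sec:idea} and~\ref{sec:review} give the definitions.
Sections~\ref{sec:finite} and~\ref{sec:infinite} prove (I), Section~\ref{sec:mixed}
proves (II), and Section~\ref{sec:error} proves (III). Section~\ref{sec:error} also
shows that a supplementary ground state bound of PCZ, on which (I)--(III) do not
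depend, is false as stated. Section~\ref{sec:control} compares the proof with earlier
work. The Appendices prove three by-products and are not needed for (I)--(III).

\section{The Connected Part of an Operator}
\label{sec:idea}

Each site carries the algebra $\mathcal{A}$ of $d\times d$ matrices. On any finite
set of sites we use the inner product
$\IP{\OO}{\OO'}=\Tr[\OO^\dagger\OO']/\Tr[\1]$ and its norm $\|\cdot\|$. Both are
unchanged when operators are padded with identities. The traceless part of $\OO$ is
$\OO^\circ:=\OO-\IP{\1}{\OO}\1$.

Fix a bond. In orthonormal bases for the operators on its two sides, $\OO$ becomes a
matrix. By $\rank\OO$ we mean the rank of this matrix. Its singular values
$\sigma_1(\OO)\ge\sigma_2(\OO)\ge\cdots$ are the \textbf{Schmidt values}, and all
such lists are continued by zeros. We use the standard
formulas~\cite{EckartYoung,Mirsky}
\begin{equation}
\sigma_j(\OO)=\min_{\rank\FF<j}\sigma_1(\OO-\FF),\qquad
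\sum_{i\ge j}\sigma_i(\OO)^2=\min_{\rank\FF<j}\|\OO-\FF\|^2 .
\label{eq:EY}
\end{equation}
They hold for finite rank elements of any tensor product of two Hilbert spaces. The
first implies $|\sigma_j(\OO)-\sigma_j(\OO')|\le\|\OO-\OO'\|$.

\begin{defn}
An \textbf{almost-Schmidt decomposition} of $\HH$ is an expression
\begin{equation}
\HH=\HH_L\otimes\1+\1\otimes\HH_R+\sum_{a}s_a\,\widehat{e}_a\otimes\widehat{f}_a
\label{eq:almost}
\end{equation}
with $s_1\ge s_2\ge\cdots>0$, where $(\1,\widehat{e}_1,\widehat{e}_2,\dots)$ and
$(\1,\widehat{f}_1,\widehat{f}_2,\dots)$ are orthonormal families.
\end{defn}

Let $\mathcal{P}$ be the orthogonal projection
$\OO_L\otimes\OO_R\mapsto\OO_L^\circ\otimes\OO_R^\circ$. We call $\mathcal{P}\HH$
the \textbf{connected part} of $\HH$.

\begin{lemma}
\label{lem:connected}
Every operator $\HH$ on a finite chain has an almost-Schmidt decomposition, and
$s_a=\sigma_a(\mathcal{P}\HH)$.
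\end{lemma}
\begin{proof}
The kernel of $\mathcal{P}$ consists of the operators
$\HH_L\otimes\1+\1\otimes\HH_R$, and its range is the tensor product of the two
traceless subspaces. So \eqref{eq:almost} says exactly that the last sum is an SVD
of $\mathcal{P}\HH$.
\end{proof}

\section{Review of MPOs}
\label{sec:review}

We follow the conventions of PCZ. Hatted matrices have operator entries. In a
product they act on consecutive sites, so that
$(\widehat{M}\widehat{N})_{ac}=\sum_b\widehat{M}_{ab}\otimes\widehat{N}_{bc}$.
Inner products of rows, columns or matrices are summed over entries. Then
$\|\widehat{M}\widehat{N}\|\le\|\widehat{M}\|\,\|\widehat{N}\|$, and a product of
matrices with orthonormal columns (rows) has orthonormal columns (rows).

\begin{defn}
An \textbf{MPO} is an expression $\HH=\v{\ell}\,\W^{(1)}\cdots\W^{(N)}\v{r}$ whose
matrices and scalar boundary vectors have the \textbf{regular form}
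\begin{equation}
\W=\begin{pmatrix}\1&\CC&\DD\\0&\AA&\BB\\0&0&\1\end{pmatrix},\qquad
\v{\ell}=\begin{pmatrix}1&\v{p}&*\end{pmatrix},\qquad
\v{r}=\begin{pmatrix}*\\ \v{q}\\1\end{pmatrix}.
\end{equation}
The outer blocks have size one. The size $\chi\ge0$ of the middle block is the
\textbf{bond dimension}, and may vary from bond to bond. An \textbf{iMPO} is a single
square matrix $\W$, used on every site.
\end{defn}

\begin{defn}
$\W$ is \textbf{left canonical} if its upper-left block
$\V:=\left(\begin{smallmatrix}\1&\CC\\0&\AA\end{smallmatrix}\right)$ has orthonormal
columns. It is \textbf{right canonical} if its lower-right block
$\left(\begin{smallmatrix}\AA&\BB\\0&\1\end{smallmatrix}\right)$ has orthonormal rows.
A finite MPO is left (right) canonical if this holds on every site, with $\v{\ell}$
absorbed into the first matrix ($\v{r}$ into the last).
\end{defn}

A \textbf{gauge transform} of iMPOs is a relation
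\begin{equation}
\W'L=L\W,\qquad
L=\begin{pmatrix}1&\v{t}&*\\0&\mathsf{L}&\v{u}\\0&0&1\end{pmatrix},
\label{eq:gauge}
\end{equation}
where the scalar matrix $L$ may be rectangular. For finite MPOs the relations are
$\W'^{(n)}L_n=L_{n-1}\W^{(n)}$, $\v{\ell}'L_0=\v{\ell}$ and $\v{r}'=L_N\v{r}$, which
leave $\HH$ unchanged. Reflecting the chain, transposing the matrices and reversing
their indices exchanges left and right. Each statement below therefore has a mirror
image.

\section{Canonical Forms for Finite MPOs}
\label{sec:finite}

Let $\x$ be a row of $\chi$ vectors in a Hilbert space $\mathcal{H}$ with a
distinguished unit vector $\1$. Apply Gram--Schmidt to $(\1,\x)$ from left to right,
skipping each entry that lies in the span of its predecessors. The result is the
\textbf{Gram--Schmidt factorization}
\begin{equation}
(\1,\x)=(\1,\e)\,K,\qquad K=\begin{pmatrix}1&\v{t}\\0&\mathsf{K}\end{pmatrix},
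\label{eq:GS}
\end{equation}
where $(\1,\e)$ is orthonormal and $K$ has full row rank. Thus $K$ has the right
inverse $K^+=K^\dagger(KK^\dagger)^{-1}$, and $\mathsf{K}$ likewise has a right inverse
$\mathsf{K}^+$. Both the finite and the infinite canonical form come from the next
lemma.

\begin{lemma}
\label{lem:GS}
Let $\W$ be in regular form, and define the row $\x'$ in
$\mathcal{H}\otimes\mathcal{A}$ by $(\1,\x')=(\1,\x)\V$. Let $(\1,\x)=(\1,\e)K$ and
$(\1,\x')=(\1,\e')K'$ be the Gram--Schmidt factorizations. Then
\begin{equation}
\W_L:=\diag(K,1)\;\W\,\diag(K'^+,1)
\label{eq:WL}
\end{equation}
is in regular form, is left canonical, and satisfies
$\W_L\diag(K',1)=\diag(K,1)\,\W$.
\end{lemma}
\begin{proof}
Since $(\1,\e)$ is orthonormal, the map $\z\mapsto(\1,\e)\z$ is an isometry from
columns of single-site operators into $\mathcal{H}\otimes\mathcal{A}$. The upper-left
block $\V_L=K\V K'^+$ of $\W_L$ satisfies
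\[
(\1,\e)\V_L=(\1,\x')K'^+=(\1,\e').
\]
The entries on the right are orthonormal and the first is $\1\otimes\1$. So the
columns of $\V_L$ are orthonormal and the first is $(\1,0,\dots,0)^T$. Moreover
$(\1,\e)\V_LK'=(\1,\x')=(\1,\e)K\V$, and an isometry is injective, so $\V_LK'=K\V$.
The last row and column of the asserted relation hold by \eqref{eq:WL}.
\end{proof}

\begin{prop}
\label{prop:finite}
Every finite MPO has a gauge transform to left canonical form that increases no bond
dimension.
\end{prop}
\begin{proof}
Factor $(\1,\x_n):=(1,\v{p})\V^{(1)}\cdots\V^{(n)}=(\1,\e_n)K_n$ for $0\le n\le N$,
put $L_n=\diag(K_n,1)$, and apply Lemma~\ref{lem:GS} on each site. For $n=0$ we have
$\mathcal{H}=\mathbb{C}$ and $K_0=(1,\v{p})$. So $\v{\ell}=\v{\ell}'L_0$, where
$\v{\ell}'$ is $\v{\ell}$ with its middle block deleted.
\end{proof}

To compress at a bond, multiply out the two halves of the MPO. This gives
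\eqref{eq:split}, so $\mathcal{P}\HH=\x^\circ\y^\circ$. By \eqref{eq:GS} and its mirror
image, $\x^\circ=\e\,\mathsf{K}$ and $\y^\circ=\mathsf{R}\widehat{\v{f}}$, with $\e$ and
$\widehat{\v{f}}$ orthonormal and traceless. An SVD of the small matrix
$\mathsf{K}\mathsf{R}$ therefore yields the almost-Schmidt decomposition, which has at
most $\chi$ terms.

\section{Canonical Forms for Infinite MPOs}
\label{sec:infinite}

Lemma~\ref{lem:GS} produces a gauge transform of iMPOs as soon as $\x'=\x$. We obtain
such a row by summing a geometric series.

\subsection{First Degree Operators}

Expand $\AA=\sum_\alpha A_\alpha\OO_\alpha$ in an orthonormal basis of $\mathcal{A}$
with $\OO_0=\1$, and similarly for the other blocks.

\begin{defn}
An iMPO is \textbf{first degree} if every eigenvalue of the transfer matrix
$T_A(X)=\sum_\alpha A_\alpha^\dagger XA_\alpha$ has modulus less than one.
\end{defn}

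Expanding $\AA^n$ in product operators gives $\|\AA^n\|^2=\Tr T_A^n(\Id)$ and
$\|T_A^n(X)\|\le\|\AA^n\|^2\|X\|$. Hence $\W$ is first degree if and only if
\begin{equation}
\|\AA^n\|=O(\gamma^n)\quad\text{for some }\gamma<1 .
\label{eq:decay}
\end{equation}

Let $\mathcal{H}_L$ be the Hilbert space completion of the operators supported on
finitely many sites to the left of a bond, and define $\mathcal{H}_R$ in the same way.
Moving the bond one site to the right identifies $\mathcal{H}_L\otimes\mathcal{A}$ with
$\mathcal{H}_L$, and $\1\otimes\1$ with $\1$. Matrix multiplication gives
$\v{\ell}\W^n=(\1,\x_n,*)$ and $\W^n\v{r}=(*,\y_n,\1)^T$, where
\[
\x_n=\sum_{j=0}^{n-1}\CC\AA^j+\v{p}\AA^n,\qquad
\y_n=\sum_{j=0}^{n-1}\AA^j\BB+\AA^n\v{q}.
\]
Each term of $\x_n$ ends at the bond, and each term of $\y_n$ starts there. By
\eqref{eq:decay} these converge exponentially fast in $\mathcal{H}_L$ and
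$\mathcal{H}_R$, for any boundary vectors, to the \textbf{tails}
\begin{equation}
\x=\sum_{j\ge0}\CC\AA^j,\qquad \y=\sum_{j\ge0}\AA^j\BB .
\label{eq:tails}
\end{equation}

\subsection{Existence of Canonical Forms}

\begin{prop}
\label{prop:infinite}
Every first degree iMPO $\W$ has a gauge transform $\W_LL=L\W$ with $\W_L$ left
canonical. Moreover, $\W_L$ is first degree, and $L=\diag(K,1)$ has full row rank,
so the bond dimension does not increase.
\end{prop}
\begin{proof}
By \eqref{eq:tails}, $\x=\1\otimes\CC+\x\AA$, that is, $(\1,\x)=(\1,\x)\V$. Apply
Lemma~\ref{lem:GS} with $\x'=\x$ and $K'=K$. The middle block of $\W_LL=L\W$ reads
$\AA_L\mathsf{K}=\mathsf{K}\AA$, so $\AA_L^n=\mathsf{K}\AA^n\mathsf{K}^+$ satisfies
\eqref{eq:decay}.
\end{proof}

This completes the proof of (I). The dominant eigenvector studied by PCZ is the Gram
matrix of $(\1,\x)$. It is singular exactly when Gram--Schmidt skips an entry, which
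makes no difference to the argument.

\begin{eg}
PCZ show that their QR iteration fails for $\CC=0$, $\AA=\alpha\widehat{Z}$,
$\BB=\widehat{X}$, $\DD=\widehat{Z}$, where $\widehat{X},\widehat{Z}$ are Pauli matrices
and $0<|\alpha|<1$. Here $\x=0$ and $K=(1\;\,0)$, so \eqref{eq:WL} gives the canonical
form $\W_L=\left(\begin{smallmatrix}\1&\widehat{Z}\\0&\1\end{smallmatrix}\right)$.
\end{eg}

\subsection{A Convergent QR Sweep}

The canonical form can be computed without forming the tails. It is enough to start an
ordinary sweep from the right boundary vector.

\begin{prop}
\label{prop:QR}
Let $\W$ be first degree, $\v{t}=\v{c}_0(\Id-A_0)^{-1}$ and $K_0=(1,\v{t})$. For
$n\ge1$, factor $K_{n-1}\V=\V_nK_n$ by Gram--Schmidt on the columns, skipping dependent
ones. Then, in exact arithmetic, $K_n\to K$ and $\V_n\to\V_L$ exponentially fast.
\end{prop}
The proof is in Appendix~\ref{app:QR}.

\section{Compression of iMPOs}
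\label{sec:mixed}

Call two first degree iMPOs \textbf{equivalent} if they are linked by gauge transforms
between first degree iMPOs, taken in either direction. Equivalent iMPOs generate the
same operator up to an error of norm $O(1)$ as $N\to\infty$. Indeed, all entries of
$\W^N$ except the upper-right one are bounded, so the choice of boundary vectors matters
only at $O(1)$, and $\v{\ell}\W'^N(L\v{r})=(\v{\ell}L)\W^N\v{r}$.

The connected part of $\v{\ell}\W^{n+m}\v{r}$ at bond $n$ is $\x_n^\circ\y_m^\circ$. As
$n,m\to\infty$ it converges to
\begin{equation}
\GG:=\x^\circ\y^\circ\in\mathcal{H}_L\otimes\mathcal{H}_R .
\end{equation}
Equivalent iMPOs have the same $\GG$. To see this, let $n\to\infty$ in the first row
and last column of $\W'^nL=L\W^n$. We find $\x=\v{t}\1+\x'\mathsf{L}$ and
$\y'=\mathsf{L}\y+\v{u}\1$, so that
\begin{equation}
\GG=\x'^\circ\,\mathsf{L}\,\y^\circ=\GG' .
\label{eq:invariant}
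\end{equation}

\begin{prop}
\label{prop:mixed}
A first degree iMPO $\W$ of bond dimension $\chi$ is equivalent to a left canonical
$\Q$ and a right canonical $\P$ in \textbf{mixed canonical form}:
\begin{equation}
\Q S=S\P,\qquad S=\diag(1,s_1,\dots,s_\kappa,1),\qquad
s_1\ge\dots\ge s_\kappa>0,\qquad\kappa\le\chi .
\label{eq:mixed}
\end{equation}
For every such pair, the $s_a$ are the Schmidt values of $\GG$, and the left tail of
$\Q$ and the right tail of $\P$ are its Schmidt vectors. The almost-Schmidt values of
$\v{\ell}\W^{n+m}\v{r}$ at bond $n$ converge to the $s_a$ as $n,m\to\infty$.
\end{prop}
\begin{proof}
The construction is that of PCZ. The mirror image of Prop.~\ref{prop:infinite} gives a
right canonical $\W_R$ equivalent to $\W$. Prop.~\ref{prop:infinite} then gives
$\W_LL=L\W_R$, with $L=\diag(K,1)$ and $K$ as in \eqref{eq:GS}. Since $\mathsf{K}$ has
full row rank, it has an SVD $\mathsf{K}=\mathsf{U}\mathsf{S}\mathsf{G}$ with
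$\mathsf{U}$ unitary, $\mathsf{S}$ invertible and $\mathsf{G}\mathsf{G}^\dagger=\Id$.
Thus $L=USG$, where
\[
U=\diag(1,\mathsf{U},1),\qquad S=\diag(1,\mathsf{S},1),\qquad
G=\begin{pmatrix}1&\v{t}&0\\0&\mathsf{G}&0\\0&0&1\end{pmatrix}.
\]
Put $\Q=U^\dagger\W_LU$ and $\P=S^{-1}\Q S$. Both satisfy \eqref{eq:decay}, $\Q$ is left
canonical, and $\P G=G\W_R$. The lower-right block of $G\W_R$ has orthonormal rows, and
multiplying on the right by $\diag(\mathsf{G},1)$ preserves inner products of rows. So
$\P$ is right canonical.

Now take any pair as in the statement. The $n$th power of the upper-left block of $\Q$
has orthonormal columns. Its first row tends to $(\1,\x_Q)$ and its other rows tend to
zero, so $(\1,\x_Q)$ is orthonormal. By symmetry, so is $(\y_P,\1)$. Applied to
$\Q S=S\P$, Eq.~\eqref{eq:invariant} gives $\GG=\x_Q\,\mathsf{S}\,\y_P$, which is
therefore an SVD. The last claim follows from Lemma~\ref{lem:connected} and the
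continuity of Schmidt values.
\end{proof}

This proves (II). The \textbf{compressed iMPO} $\Q'$, of bond dimension
$\chi'\le\kappa$, is obtained from $\Q$ by deleting the rows and columns belonging to
$s_{\chi'+1},\dots,s_\kappa$.

\section{Operator Entanglement and Error Bounds}
\label{sec:error}

\subsection{Comparison with the Schmidt Decomposition}

Fix an operator $\HH$ on a finite chain and a bond. As in Ref.~\cite{PCZ}, we number
the true Schmidt values from $-1$, so that $\lambda_a:=\sigma_{a+2}(\HH)$. Dropping the
terms with $a>\chi'$ from the Schmidt decomposition, or from \eqref{eq:almost}, leaves
an operator of rank at most $\chi'+2$. The respective squared errors are
\[
\varepsilon_{\rm MPS}(\chi')=\sum_{a>\chi'}\lambda_a^2,\qquad
\varepsilon_{\rm MPO}(\chi')=\sum_{a>\chi'}s_a^2 .
\]
By \eqref{eq:EY}, the first is the least possible at that rank.

\begin{prop}
\label{prop:error}
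For all $a\ge1$ and $\chi'\ge0$,
\begin{equation}
s_a\ge\lambda_a\ge s_{a+2},\qquad
\varepsilon_{\rm MPS}(\chi')\le\varepsilon_{\rm MPO}(\chi')\le\varepsilon_{\rm MPS}(\chi'-2).
\label{eq:interlace}
\end{equation}
Moreover, no operator $\HH'$ of the form \eqref{eq:split} with $\chi'$ terms in the sum
has $\|\HH-\HH'\|^2<\varepsilon_{\rm MPO}(\chi')$.
\end{prop}
\begin{proof}
The map $\mathcal{P}$ multiplies a matrix on both sides by orthogonal projectors, so it
increases neither the rank nor $\sigma_1$. Hence \eqref{eq:EY} gives
$\sigma_j(\mathcal{P}\HH)\le\sigma_j(\HH)$. Since $\HH-\mathcal{P}\HH$ has rank at most
two, \eqref{eq:EY} also gives $\sigma_{j+2}(\HH)\le\sigma_j(\mathcal{P}\HH)$. By
Lemma~\ref{lem:connected}, these say that $\lambda_j\le s_j\le\lambda_{j-2}$ for all
$j\ge1$. Squaring and summing over $j>\chi'$ gives the rest of \eqref{eq:interlace}.
Finally, $\rank\mathcal{P}\HH'\le\chi'$, so
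$\|\HH-\HH'\|^2\ge\|\mathcal{P}\HH-\mathcal{P}\HH'\|^2\ge\varepsilon_{\rm MPO}(\chi')$.
\end{proof}

This proves (III) and completes the main theorem.

\subsection{The Thermodynamic Limit}

PCZ ask about the total error when an iMPO is truncated on every bond. With the tails
in hand, the usual estimate for states~\cite{VC,Grasedyck} carries over.

\begin{prop}
\label{prop:global}
Let $\Q$ and $\Q'$ be as in Section~\ref{sec:mixed}, with $\v{\ell}=(1,\v{0},0)$ and
$\v{r}=(0,\v{0},1)^T$. Then for every $N$,
\[
\|\v{\ell}\Q^N\v{r}-\v{\ell}\Q'^N\v{r}\|^2\le N\sum_{a>\chi'}s_a^2 .
\]
\end{prop}

The mixed form also recovers their results that the norm is extensive and that only two
Schmidt values diverge.

\begin{prop}
\label{prop:norm}
Let $\W$ be first degree, $\HH_N=\v{\ell}\W^N\v{r}$, and $\IP{\1}{\HH_N}=O(1)$. Let
$\rho=\|\DD\|^2+\|\BB\|^2$, computed from the blocks of $\Q$. Then
$\|\HH_N\|=\sqrt{\rho N}+O(1)$. At bond $n$, the two largest Schmidt values of $\HH_N$
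are $\sqrt{\rho n}+O(1)$ and $\sqrt{\rho(N-n)}+O(1)$ in some order, and all others are
$O(1)$.
\end{prop}
The proofs are in Appendices~\ref{app:global} and~\ref{app:norm}.

\subsection{The Ground State Energy}

Section~VIII\,C of Ref.~\cite{PCZ} also asserts that, if each term of $\HH$ acts on at
most $k$ sites, truncation at a bond shifts the ground state energy by at most
$(d^k\sum_{a\ge\chi'}s_a^2)^{1/2}$. This needs a further hypothesis.

\begin{eg}
Take $d=k=2$, cut between sites $0$ and $1$, and let
\[
\HH=-2\widehat{Z}_0\widehat{Z}_1-\frac1m\sum_{i,j=1}^m\widehat{Z}_{-i}\widehat{Z}_{1+j}.
\]
Then $s_1=2$, $s_2=1$, and all other $s_a$ vanish. Truncation to $\chi'=1$ removes the
double sum and raises the ground state energy from $-2-m$ to $-2$. The shift exceeds the
asserted bound $\sqrt{20}$ once $m\ge5$.
\end{eg}

If the whole discarded operator is supported on $w$ sites, its operator norm is at most
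its unnormalized Frobenius norm $d^{w/2}\varepsilon_{\rm MPO}(\chi')^{1/2}$. This bounds
the energy shift whenever the truncated operator is Hermitian.

\section{Relation to Control Theory and Matrix Product States}
\label{sec:control}

The ingredients above have a history. For finite chains, Lemma~\ref{lem:GS} is the
familiar fact that nested orthonormal bases define isometric
tensors~\cite{Vidal,Schollwock}. Building a bond space from a half-infinite chain goes
back to Fannes, Nachtergaele and Werner~\cite{FNW}. The inequalities in
\eqref{eq:interlace} are an instance of singular value interlacing for
submatrices~\cite{Thompson}.

The closest precedent for Prop.~\ref{prop:infinite} is the shift realization of control
theory. The range of an observability operator is invariant under the backward shift,
and restricting the shift to it gives an isometric realization. Ball, Bolotnikov and
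Fang~\cite{BBF} develop this on Fock space. Our tail $\x$ plays the part of the
observability operator. The adaptation here is to work with half-chain operators and to
list $\1$ first in Gram--Schmidt, so that the regular form and the gauge matrix come
out of the same step as the isometry.

Balle, Panangaden and Precup~\cite{BPP} give a canonical form for weighted automata
computing square-summable series, and bound its truncation error. These are counterparts
of Props.~\ref{prop:mixed} and~\ref{prop:global}. Their construction passes through
minimal automata and rank factorizations of a Hankel operator. For translation-invariant
MPS, one usually conjugates by the square root of an invertible fixed point of the
transfer matrix~\cite{VHV}, after splitting off invariant subspaces if the fixed point
is singular~\cite{PVWC}. The proof of PCZ follows this second route. Ours needs neither
a minimal realization nor an invertible fixed point.

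\section{Conclusions}

The compression theorem for local MPOs reduces to two observations. The tail of a first
degree iMPO reproduces itself when a site is added, so orthonormalizing it gives a
canonical form. The almost-Schmidt values are the Schmidt values of the connected part,
which is a two-sided projection of the operator and differs from it by rank at most two.
Neither observation requires an iteration or the Jordan structure of a transfer matrix.

\appendix

\section{Convergence of the QR Sweep}
\label{app:QR}

\begin{proof}[Proof of Prop.~\ref{prop:QR}]
Since $\|A_0^j\|\le\|\AA^j\|$, the matrix $\Id-A_0$ is invertible and
$\v{t}=\sum_j\v{c}_0A_0^j=\IP{\1}{\x}$. Put $(\1,\x_n)=(1,\v{t})\V^n$. By induction,
$K_n$ is the Gram--Schmidt factor of $(\1,\x_n)$, because the isometry in the proof of
Lemma~\ref{lem:GS} takes the columns of $K_{n-1}\V$ to the entries of this row.

Now $(\1,\x)=(\1,\x)\V^n$, so $(\1,\x_n)$ is the normalized partial trace of $(\1,\x)$
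over all but the last $n$ sites. Every linear relation among the entries of $(\1,\x)$
therefore holds for $(\1,\x_n)$. Conversely, since $\x_n\to\x$, independent entries of
$(\1,\x)$ correspond to independent entries of $(\1,\x_n)$ for large $n$. So
Gram--Schmidt eventually skips the same entries in both rows. With the skipped entries
fixed, its coefficients are smooth functions of the inner products. Hence $K_n\to K$ and
$\V_n=K_{n-1}\V K_n^+\to K\V K^+$ exponentially fast.
\end{proof}

\section{Truncation on Every Bond}
\label{app:global}

\begin{proof}[Proof of Prop.~\ref{prop:global}]
The middle rows of $\P$ are orthogonal to its last row, so $\BB_P$ is traceless. Hence
so is $\BB_Q=\mathsf{S}\BB_P$. Let $\Pi$ be the diagonal projector onto the retained
indices, including the first and the last. Place $\w=(\1,\x_Q,0)$ on the sites $\le0$,
and define
\[
\FF_n=\w\,\Q^n(\Pi\Q)^{N-n}\v{r},\qquad 0\le n\le N .
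\]
We have $\w\Q^n=(\1,\e,*)$, where $\e$ is the tail $\x_Q$ translated to bond $n$, so
$(\1,\e)$ is orthonormal. For $n<N$, let $\mathcal{D}_n$ be the orthogonal projection
onto the span of the products $\widehat{e}_a\otimes\OO$, with $a>\chi'$ and $\OO$
traceless on sites $n+1,\dots,N$.

The column $\z=\Q(\Pi\Q)^{N-n-1}\v{r}$ has last entry $\1$. Its middle entries are
traceless, since each of their terms contains a factor from $\BB_Q$. So $\mathcal{D}_n$
picks out of $\FF_{n+1}=(\1,\e,*)\z$ exactly the terms missing from
$\FF_n=(\1,\e,*)\Pi\z$. Thus $\FF_n=(1-\mathcal{D}_n)\FF_{n+1}$, and
\[
\|\FF_N-\FF_n\|^2
=\|\mathcal{D}_n\FF_N\|^2+\|(1-\mathcal{D}_n)(\FF_N-\FF_{n+1})\|^2
\le\|\mathcal{D}_n\FF_N\|^2+\|\FF_N-\FF_{n+1}\|^2 .
\]
By \eqref{eq:mixed} and $S\v{r}=\v{r}$, we have $\FF_N=(\1,\e,*)\,S\,\P^{N-n}\v{r}$.
The middle entries of $\P^{N-n}\v{r}$ belong to rows of norm one, so
$\|\mathcal{D}_n\FF_N\|^2\le\sum_{a>\chi'}s_a^2$. Summing over $n$ gives
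$\|\FF_N-\FF_0\|^2\le N\sum_{a>\chi'}s_a^2$. Finally, the normalized partial trace over
the sites $\le0$ is a contraction and replaces $\w$ by $\v{\ell}$. It takes $\FF_N$ to
$\v{\ell}\Q^N\v{r}$ and $\FF_0$ to $\v{\ell}\Q'^N\v{r}$.
\end{proof}

\section{The Extensive Norm}
\label{app:norm}

\begin{proof}[Proof of Prop.~\ref{prop:norm}]
At the cost of an $O(1)$ error we may take $\W=\Q$, $\v{\ell}=(1,\v{0},0)$ and
$\v{r}=(0,\v{0},1)^T$. Then $\HH_N=\sum_{j=1}^N\widehat{g}_j$, where
$\widehat{g}_j=\DD+\x_{j-1}\BB$ with $\DD$ and $\BB$ acting on site $j$. As in
Appendix~\ref{app:global}, $\BB$ is traceless, and the hypothesis on the trace then makes
$\DD$ traceless. So $\widehat{g}_j$ has zero partial trace on site $j$, where all earlier
terms act as the identity. The $\widehat{g}_j$ are therefore orthogonal. Since $(\1,\x)$
is orthonormal, $\|\widehat{g}_j\|^2\to\rho$ exponentially fast, which gives the norm.

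At bond $n$ we have $\HH_N=\HH_n\otimes\1+\1\otimes\HH_{N-n}+\x_n\y_{N-n}$. The operators
$\HH_n$ and $\HH_{N-n}$ are traceless, so the sum of the first two terms has Schmidt
values $\|\HH_n\|$ and $\|\HH_{N-n}\|$. The last term is bounded and moves each Schmidt
value by $O(1)$.
\end{proof}

\end{document}
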